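# The Exact Limit of Robustness in Computerized Adaptive Testing under the Rasch Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guesses and slips disturb an adaptive test twice: they distort the estimate of proficiency, and through it they distort the choice of later questions. We determine how much of this damage is unavoidable. We work in the one-dimensional Rasch model, with questions of every difficulty available and a sufficiently wide proficiency range. An adversary who cannot see the future may flip a fraction $\varepsilon$ of the responses. For $\varepsilon<1/3$, the smallest error that any adaptive test can guarantee as its length grows is exactly

$$r^*(\varepsilon)=\log\frac{\varepsilon+\sqrt{1-8\varepsilon^2}}{1-3\varepsilon}.$$

For $\varepsilon\ge 1/3$, every test has an error proportional to the proficiency range. The optimal test is tuned to $\varepsilon$. It keeps a pool of provisional estimates and asks questions that set conflicting estimates against each other. On uncorrupted responses the same test attains the Cramér–Rao variance asymptotically, so optimal robustness costs no first-order efficiency. We also show that reporting several estimates passes the barrier $1/3$. As $\varepsilon\uparrow1/2$, the number needed for an error independent of the range is of order $1/(1-2\varepsilon)$.

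**CCS CONCEPTS:** Applied computing → E-learning; Mathematics of computing → Probability and statistics.

**KEYWORDS:** computerized adaptive testing, aberrant responses, minimax bias, breakdown point, searching with lies

## 1 INTRODUCTION

Computerized Adaptive Testing (CAT) alternates between two components. **(1)** A response model turns the answers so far into a proficiency estimate. **(2)** A selection algorithm uses that estimate to choose the next question. When the answers follow the Rasch model, the classical combination of maximum likelihood and maximum Fisher information is asymptotically efficient [5].

Real answers include lucky guesses and careless slips. Zhuang et al. [18] stressed that these perturbations feed back into question selection. Their Robust Adaptive Testing (RAT) framework therefore maintains several estimates and averages them. Its robustness is supported by experiments, while its theoretical analysis concerns responses that follow the model. The underlying questions remain. How robust can an adaptive test be? Must it give up efficiency? What do several estimates achieve that one cannot? Two examples show what is at stake.

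- **Example 1.** A student slips on the first $k$ of $n$ questions. The classical test can then never report more than $n/k$ above the initial difficulty, however well the student performs afterwards (Proposition 1).
- **Example 2.** A student answers at level $0$ for a while, and then at level $w$ or $-w$. Either part of the record could be the aberrant one. Until the change occurs, the test cannot know which pair of levels it will have to separate.

We show that the second example is exactly the worst case. Our results concern one-dimensional Rasch questions of arbitrary difficulty, a proficiency in $[-M,M]$, and an adversary who flips at most $\varepsilon n$ responses as they arrive.

1. **Exact limit.** For $\varepsilon<1/3$ and $M\ge\max\{1,2r^*(\varepsilon)\}$, the asymptotic minimax error over all selection algorithms and estimators is $r^*(\varepsilon)$. For $\varepsilon\ge1/3$ it is at least $M/2$ (Theorem 2).
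2. **No loss of efficiency.** For each $0<\varepsilon<1/3$, one sequence of tests attains this limit and is also asymptotically efficient on clean responses (Theorems 1 and 3). It must be tuned: no sequence is exactly optimal on a whole interval of corruption levels (Corollary 2).
3. **The value of several estimates.** A report of $m$ estimates can keep its error bounded independently of $M$ if $\varepsilon<m/(2m+2)$. It cannot if $\varepsilon>m/(2m+1)$ (Theorem 4).

Our Cross-Checking Test (CCT) adopts from [18] the idea of keeping several estimates. When two of them disagree enough, it spends a question on the disagreement.

## 2 BACKGROUND AND RELATED WORKS

### 2.1 Adaptive Testing and Aberrant Responses

Maximum-information selection goes back to Lord [13]. Chang and Ying [5] proved its efficiency for the Rasch model, using the same idealized question bank as ours. Lee and Li [12] recently established asymptotic optimality for multidimensional selection rules. These results assume that the responses follow the model.

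Work on aberrant responses includes influence analysis [11], robust scoring [14], and simulation studies of recovery from early mistakes [16]. It evaluates particular procedures. We know of no earlier determination of the best error achievable when both selection and scoring are free.

### 2.2 Robust Estimation and Searching with Lies

Huber [10] found the minimax bias for estimating a location parameter under contamination. Lower bounds in that literature commonly compare two parameter values that contamination makes indistinguishable [6]. Here the two-point bound is strictly too small for every $0<\varepsilon<1/3$.

In the Rényi–Ulam game, honest answers are deterministic and the questioner must identify a hidden element exactly. Berlekamp [1] and Spencer and Winkler [17] showed that the critical fraction of lies for adaptive questioning is $1/3$. Dhagat, Gács and Winkler [7] studied restricted classes of questions. The constant $1/3$ and the use of three competing candidates come from this literature. Our contribution is the entire error curve when honest answers are themselves random, together with an efficient test that attains it.

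Gupta and Zhang [8] studied the liar game with a list as output and arbitrary yes/no questions. For lists of size two they obtained the threshold $3/7$. Theorem 4 shows that monotone questions allow at most $2/5$.

## 3 PRELIMINARIES

Let $\sigma(x)=1/(1+e^{-x})$. A student of proficiency $\theta$ answers a question of difficulty $b$ correctly with probability $p_b(\theta)=\sigma(\theta-b)$. Write

$$\phi(x)=2\sigma(x)-1=\tanh(x/2).$$

We use the elementary identities

$$\phi(x+x')=\frac{\phi(x)+\phi(x')}{1+\phi(x)\phi(x')},\qquad \max_b\,[p_b(z+w)-p_b(z)]=\phi(w/2)\quad(w>0).\tag{1}$$

Define

$$\psi(r)=\frac{\phi(r)}{2+\phi(r)^2}=\frac{\sinh r}{1+3\cosh r}.\tag{2}$$

This function has positive derivative and maps $[0,\infty)$ onto $[0,1/3)$. The equation $\psi(r)=\varepsilon$ reads $(1-3\varepsilon)e^{2r}-2\varepsilon e^r-(1+3\varepsilon)=0$, so the inverse of $\psi$ is $r^*$.

### 3.1 Task Formalization

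The true proficiency is $\theta_0\in[-M,M]$, where $M\ge1$, and the test has $n\ge2$ steps. Step $t$ proceeds as follows.

1. The test chooses $b_t\in\mathbb R$, using the recorded history and possibly randomization.
2. A clean response $Y_t^*$ is drawn. Given everything so far, it is Bernoulli with mean $p_{b_t}(\theta_0)$.
3. An adversary chooses the recorded response $Y_t\in\{0,1\}$.

The adversary knows $\theta_0$, the algorithm, the past, $b_t$ and $Y_t^*$. It does not know future random outcomes. Let $N=\#\{t:Y_t\ne Y_t^*\}$ be its number of flips. The random guesses and slips simulated in [18] are one such mechanism.

At the end the test reports $\hat\theta$. A sequence of tests **attains** $(\varepsilon,r)$ if

$$\sup\ \Pr(|\hat\theta-\theta_0|>r)\longrightarrow0\qquad(n\to\infty).$$

The supremum is over $\theta_0\in[-M,M]$ and all adversaries with $N\le\varepsilon n$. The **minimax error** $\mathcal R(\varepsilon,M)$ is the infimum of the $r$ for which some sequence attains $(\varepsilon,r)$.

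### 3.2 Analysis of the Problem

Consider the classical test as specified in [5, Section 2]. After an initial wrong answer, it uses nonincreasing difficulties until the first correct answer, at step $t_0$. From then on it computes the maximum likelihood estimate (MLE) $\tilde\theta_t$ and sets $b_{t+1}=\tilde\theta_t$. An initial correct answer is treated symmetrically.

**Proposition 1.** *If the first $k\ge1$ recorded answers are wrong, then $\tilde\theta_n\le b_1+n/k$ whenever $\tilde\theta_n$ is defined.*

*Proof.* For $t\ge t_0$, let $W_t\ge k$ count the wrong answers. Put $B_t=\max_{i\le t}b_i$ and $g_t(z)=\sum_{i\le t}\sigma(b_i-z)$. The likelihood equation is $g_t(\tilde\theta_t)=W_t$.

We claim that $g_t(B_t)\le W_t+\frac12$. For $t=t_0$, each summand is at most $\frac12$ and $W_t=t-1$. For $t>t_0$, we have $g_t(B_t)\le g_t(b_t)=W_{t-1}+\frac12$.

For $x\le0$ and $h>0$ we have $\sigma(x-h)\le e^{-h/2}\sigma(x)$. If $\tilde\theta_t=B_t+h$ with $h>0$, it follows that $W_t\le e^{-h/2}(W_t+\frac12)$, and hence $h\le1/k$. Thus $B_{t+1}\le B_t+1/k$, starting from $B_{t_0}=b_1$. □

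By symmetry, for every fixed $\varepsilon>0$ the classical test has asymptotic worst-case error at least $M-1/\varepsilon$. Its error cannot be bounded independently of the range at any positive corruption level.

## 4 PROPOSED APPROACH

### 4.1 Motivation: Tracking and Separation

We split the task in two. A *tracker* produces provisional estimates $c_t$ that explain the recorded responses. A *selection rule* then ensures that two distant proficiencies cannot both be compatible with these estimates.

Fix $\delta\in(0,1)$, and set $\Lambda=\log(Mn/\delta)$ and $\eta=\min\{\frac12,\sqrt{\Lambda/n}\}$. Let $w_0$ be the uniform density on $[-M,M]$. At step $t$, let $c_t$ be the median of $w_{t-1}$. After the response, update

$$w_t(z)=w_{t-1}(z)\bigl[1+\eta\,\mathrm{sgn}(z-c_t)\,(Y_t-p_{b_t}(c_t))\bigr].\tag{3}$$

Because $c_t$ is the median, $w_t$ is again a probability density.

Suppose $b_t$ is drawn from a distribution $\pi_t$ determined by the past. Define the **discrepancy** of a proficiency $z$ by

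$$D(z)=\sum_{t=1}^n\int|p_b(z)-p_b(c_t)|\,d\pi_t(b).\tag{4}$$

It measures how many flips a student at level $z$ would need in order to imitate the levels $c_1,\dots,c_n$.

**Lemma 1 (Tracking).** *For every selection rule and every adversary, with probability at least $1-\delta$,*

$$D(\theta_0)\le N+5\sqrt{n\Lambda}.$$

*Proof.* Since $D\le n$, we may assume $\Lambda\le n/4$. Choose an interval $J\subset[-M,M]$ of length $2/n$ containing $\theta_0$. Let $s_t\in[-1,1]$ be the average of $\mathrm{sgn}(z-c_t)$ over $z\in J$.

We have $\int_Jw_0=1/(Mn)$ and $\int_Jw_n\le1$. Apply Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. This gives

$$\sum_t s_t\,(Y_t-p_{b_t}(c_t))\le\frac{\log(Mn)}{\eta}+\eta n\le2\sqrt{n\Lambda}.$$

Hence $\xi_t=s_t(Y_t^*-p_{b_t}(c_t))\in[-1,1]$ satisfies $\sum_t\xi_t\le N+2\sqrt{n\Lambda}$.

Given the history before $b_t$ is drawn, the mean of $\xi_t$ is

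$$s_t\int(p_b(\theta_0)-p_b(c_t))\,d\pi_t(b)\ \ge\ \int|p_b(\theta_0)-p_b(c_t)|\,d\pi_t(b)-\frac1n.$$

Indeed, if $c_t\notin J$ then $s_t=\mathrm{sgn}(\theta_0-c_t)$. If $c_t\in J$, the integrand has absolute value at most $1/(2n)$, because $p_b$ is $\frac14$-Lipschitz.

By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ the sum of these conditional means is at most $\sum_t\xi_t+\sqrt{2n\Lambda}$. Finally, $1+(2+\sqrt2)\sqrt{n\Lambda}\le5\sqrt{n\Lambda}$. □

Lemma 1 leaves the choice of questions completely free. What remains is a deterministic problem: given the $c_t$ one at a time, choose the $\pi_t$ so that $D$ cannot be small at two points $2r$ apart.

### 4.2 New Formulation of Question Selection

Fix a target error $r>0$. Put

$$u=\phi(r),\qquad \alpha=\frac1{2u},\qquad \beta=\frac{1+u^2}{2u},\qquad\text{so that}\quad\alpha+\beta=\frac1{2\psi(r)}.\tag{5}$$

Define a conflict distance $d\in(0,2r)$ and, for $s>d$, an exchange rate $\kappa(s)$ by

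$$\cosh(d/2)=\cosh^2(r/2),\qquad \kappa(s)=\beta\bigl(u+\min\{u,\phi(s-r)\}\bigr).\tag{6}$$

The test keeps a **pool** of earlier estimates, each with a positive mass. It uses two kinds of question.

- A **direct question** has difficulty $c_t$. It adds mass at $c_t$ to the pool.
- A **cross-check** is used when a pool member $c'$ is more than $d$ away from $c_t$. Its difficulty lies at distance $r$ from $c'$, in the direction of $c_t$. It removes mass from $c'$.

> **Algorithm 1: Cross-Checking Test (CCT)**
>
> **Input:** $n,M,r,\delta$. **Initialize:** the uniform density $w_0$ and an empty pool.
>
> **For** $t=1,\dots,n$:
>
> 1. Let $c_t$ be the median of $w_{t-1}$. Set $a\leftarrow1$ and $\pi_t\leftarrow0$.
> 2. **While** $a>0$ and some pool member $c'$ has $s=|c_t-c'|>d$:
>    - Set $q\leftarrow\min\{a,\ \mathrm{mass}(c')/\kappa(s)\}$.
>    - Add probability $q$ to $\pi_t$ at $c'+r\,\mathrm{sgn}(c_t-c')$.
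>    - Subtract $q$ from $a$, and $\kappa(s)q$ from the mass of $c'$. Delete $c'$ if its mass is zero.
> 3. Set $a_t\leftarrow a$. If $a_t>0$, add probability $a_t$ to $\pi_t$ at $c_t$, and add mass $a_t$ to the pool at $c_t$.
> 4. Ask $b_t\sim\pi_t$, record $Y_t$, and apply Eq. (3).
>
> **Output:** Form
> $$S=\{z\in[-M,M]:D(z)<n\psi(r)\},\qquad A=\bigcap_{z\in S}[z-r,z+r].$$
> Report the point $\hat\theta$ of $A$ nearest to the MLE.

We take $A=\mathbb R$ if $S$ is empty, and replace the MLE by $0$ if it does not exist.

Mass is added at $c_t$ only when every remaining pool member is within $d$ of $c_t$. The pool therefore always has diameter at most $d$. The next two lemmas handle, respectively, the mass that stays in the pool and the mass that is removed. Call $(\lambda,\mu)$ **admissible** if it is a convex combination of $(\alpha,\beta)$ and $(\beta,\alpha)$.

**Lemma 2 (Remaining mass).** *Let $C\subset\mathbb R$ be finite with diameter at most $d$, and let $R-L\ge2r$. There is an admissible pair such that*

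$$\lambda\,\phi(|L-c|)+\mu\,\phi(|R-c|)\ge1\qquad\text{for all }c\in C.$$

**Lemma 3 (Removed mass).** *For $s>d$, put*

$$x_s(z)=\kappa(s)\,\phi(|z|)+|\phi(z-r)-\phi(s-r)|.$$

*Then $x_s(z)\ge\phi(d)/2$ for all $z$. Moreover, for every admissible pair and all $R-L\ge2r$,*

$$\lambda\,x_s(L)+\mu\,x_s(R)\ge1+\kappa(s).$$

Both proofs are in Appendix A. Lemma 3 holds for all admissible pairs, so the final pool can decide which pair to use.

**Lemma 4 (Separation).** *On every run of Algorithm 1, $R-L\ge2r$ implies $\max\{D(L),D(R)\}\ge n\psi(r)$.*

*Proof.* A direct question at $c$ contributes $\phi(|z-c|)$ to $2D(z)$ per unit of probability.

Group each cross-check of probability $q$ with the mass $\kappa(s)q$ that it removed. This group accounts for total probability $(1+\kappa(s))q$. Translate, and reflect if necessary, so that $c'=0$ and $c_t=s$. The group then contributes $q\,x_s(z)$ to $2D(z)$. Reflection exchanges $L$ and $R$, which preserves admissibility.

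The groups and the final pool together account for all the probability in $\pi_1,\dots,\pi_n$, whose total is $n$. Choose $(\lambda,\mu)$ by applying Lemma 2 to the final pool, and apply Lemma 3 to each group. Summing gives

$$2\lambda D(L)+2\mu D(R)\ge n.$$

Since $\lambda+\mu=1/(2\psi(r))$, the claim follows. □

In particular, $S$ has diameter at most $2r$. Thus $A$ is a nonempty closed interval, and the output is well defined.

**Time Complexity.** The density $w_t$ is a step function with at most $t+1$ pieces, and the pool has at most $t$ members. Selecting question $t$ takes $O(t)$ operations. The final score requires a one-dimensional search over the explicit function $D$.

## 5 CHARACTERIZATION OF ESTIMATION

### 5.1 Theoretical Analysis: Robustness, Optimality and Efficiency

**Theorem 1 (Robustness).** *For every $\theta_0\in[-M,M]$ and every adversary, CCT satisfies the following with probability at least $1-\delta$:*

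$$\frac Nn+5\sqrt{\frac{\log(Mn/\delta)}n}<\frac{\sinh r}{1+3\cosh r}\quad\Longrightarrow\quad|\hat\theta-\theta_0|\le r.$$

*Proof.* On the event of Lemma 1, the hypothesis gives $\theta_0\in S$. Every point of $A$ is then within $r$ of $\theta_0$. □

For the converse we use adversaries that imitate other students. Fix any test, and let $z_t$ be a proficiency determined by the recorded history before step $t$. Let $Q$ be the law of the transcript, including the report, when $Y_t$ is drawn with mean $p_{b_t}(z_t)$. Define the cost

$$C(\theta)=\sum_t|p_{b_t}(\theta)-p_{b_t}(z_t)|.$$

**Lemma 5 (Imitation).** *Let $\varepsilon'<\varepsilon$. For each true proficiency $\theta$ there is an adversary with $N\le\varepsilon n$ such that, for every event $E$ of the transcript,*

$$\Pr(E)\ge Q\bigl(E\cap\{C(\theta)\le\varepsilon'n\}\bigr)-e^{-2(\varepsilon-\varepsilon')^2n}.$$

*This holds for arbitrary response functions.*

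*Proof.* First ignore the budget, and write $p=p_{b_t}(\theta)$ and $p'=p_{b_t}(z_t)$. If $p'>p$, flip a wrong answer with probability $(p'-p)/(1-p)$. If $p'<p$, flip a correct answer with probability $(p-p')/p$.

The transcript has law $Q$, and the conditional probability of a flip is $|p-p'|$. By Azuma–Hoeffding, $N\le C(\theta)+(\varepsilon-\varepsilon')n$ except with the stated exponential probability. Now stop flipping when the budget would be exceeded. This changes nothing on runs that use at most $\varepsilon n$ flips. □

**Lemma 6 (Three proficiencies).** *Let $0<w\le M$ and $0<f<1$. Suppose that*

$$\varepsilon_1>f\,\phi(w)/2,\qquad \varepsilon_0>(1-f)\,\phi(w/2),\qquad r_0+r_1<w.$$

*Then no sequence of tests attains both $(\varepsilon_0,r_0)$ and $(\varepsilon_1,r_1)$.*

*Proof.* Imitate level $0$ for the first $\lfloor fn\rfloor$ steps. By Eq. (1), the costs accumulated by $w$ and $-w$ sum to at most $fn\,\phi(w)$. Let $Z\in\{-w,w\}$ have the smaller cost, and imitate $Z$ for the remaining steps. On every run,

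$$C(Z)\le fn\,\phi(w)/2,\qquad C(0)\le((1-f)n+1)\,\phi(w/2).$$

Since $r_0+r_1<w$, the three events

$$\{|\hat\theta|>r_0\},\qquad\{Z=w,\ |\hat\theta-w|>r_1\},\qquad\{Z=-w,\ |\hat\theta+w|>r_1\}$$

cover all outcomes. One of them has $Q$-probability at least $1/3$. By Lemma 5, the test fails with probability at least $1/3-o(1)$ at the corresponding proficiency and budget. □

**Theorem 2 (Exact Minimax Error).** *If $0\le\varepsilon<1/3$ and $M\ge\max\{1,2r^*(\varepsilon)\}$, then*

$$\mathcal R(\varepsilon,M)=r^*(\varepsilon)=\log\frac{\varepsilon+\sqrt{1-8\varepsilon^2}}{1-3\varepsilon}.$$

*If $\varepsilon\ge1/3$, then $\mathcal R(\varepsilon,M)\ge M/2$.*

*Proof.* For the upper bound and large $n$, run CCT with

$$\delta=1/n,\qquad r=r_n=r^*\bigl(\varepsilon+6\sqrt{\Lambda/n}\bigr).\tag{7}$$

Theorem 1 applies, and $r_n\to r^*(\varepsilon)$.

For the lower bound, take any $0<r\le M/2$ with $\psi(r)<\varepsilon$. Put $u=\phi(r)$, $w=2r$ and $f=(1+u^2)/(2+u^2)$. Then

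$$f\,\frac{\phi(w)}2=f\,\frac u{1+u^2}=\psi(r),\qquad(1-f)\,\phi(w/2)=(1-f)u=\psi(r).\tag{8}$$

Lemma 6 with $\varepsilon_0=\varepsilon_1=\varepsilon$ excludes every error below $r$. If $0<\varepsilon<1/3$, let $r\uparrow r^*(\varepsilon)$. If $\varepsilon\ge1/3$, take $r=M/2$. For $\varepsilon=0$ the lower bound is trivial. □

**Theorem 3 (Asymptotic Efficiency).** *Run CCT with fixed $M$, with $\delta=1/n$, and with targets $r_n\to r\in(0,\infty)$. If no response is flipped, then for every $\theta_0\in[-M,M]$,*

$$\sqrt n\,(\hat\theta-\theta_0)\ \xrightarrow{\ d\ }\ \mathcal N(0,4).$$

The proof is in Appendix B. A Rasch question carries Fisher information at most $1/4$, so $4/n$ is the Cramér–Rao variance for perfectly targeted questions. For $0<\varepsilon<1/3$, the single sequence in Eq. (7) is therefore both minimax under corruption and efficient without it.

### 5.2 Relations to Other Methods

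**5.2.1 Probabilistic bisection.** Eq. (3) is a form of the median update of Horstein [9] and Burnashev and Zigangirov [4]. Density updates were applied to corrupted search in [15]. Balancing an update so that no response can increase a potential is the idea behind Blackwell approachability [2]. We center the response at $p_{b_t}(c_t)$, which lets the question differ from the median.

**5.2.2 Majority voting.** The pool is modeled on the Boyer–Moore algorithm [3], in which conflicting votes cancel. Here a conflict depends on distance, and a cancellation also determines a question. The constants in Eq. (6) make this accounting exact against the adversary of Lemma 6.

**5.2.3 Two-point bounds.** Imitating the average response curve of two levels $2r$ apart costs each of them at most a fraction $\phi(r)/2$ of flips. This yields the usual lower bound $\log\frac{1+2\varepsilon}{1-2\varepsilon}$. It agrees with $r^*(\varepsilon)\sim4\varepsilon$ to first order, but it misses the cost of not knowing which pair must be separated. Table 1 evaluates both formulas.

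**Table 1: Unavoidable error, in logits**

| $\varepsilon$ | 0.05 | 0.10 | 0.20 | 0.25 | 0.30 | $\uparrow1/3$ |
|---|---|---|---|---|---|---|
| Two-point bound | 0.201 | 0.405 | 0.847 | 1.099 | 1.386 | 1.609 |
| Exact value $r^*(\varepsilon)$ | 0.202 | 0.414 | 0.941 | 1.342 | 2.115 | $\infty$ |

## 6 FURTHER STUDY

### 6.1 Discrimination, Guess and Slip Parameters

Consider questions with known response functions $g+\gamma\,\sigma(a(\theta-b))$, where $g\ge0$, $a,\gamma>0$ and $g+\gamma\le1$.

**Corollary 1.** *Suppose that every question has $a\le a_0$ and $\gamma\le\gamma_0$. Suppose also that questions with parameters $(g_0,\gamma_0,a_0,b)$ are available for some $g_0$ and every $b$. For $\varepsilon<\gamma_0/3$ and sufficiently large $M$, the minimax error is $r^*(\varepsilon/\gamma_0)/a_0$.*

*Proof.* Rescale proficiency so that $a_0=1$. The largest increment in Eq. (1) becomes $\gamma_0\phi(w/2)$, so both cost bounds in Lemma 6 are multiplied by $\gamma_0$. This gives the lower bound.

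For the upper bound, use only the indicated questions, and put their response functions into Eqs. (3) and (4). Lemma 1 needs only that these functions are increasing and $\frac14$-Lipschitz with values in $[0,1]$. The discrepancy is multiplied by $\gamma_0$, so Lemma 4 holds with threshold $\gamma_0n\psi(r)$. Define $S$ with this threshold and report any point of $A$. □

### 6.2 Unknown Corruption Level

**Corollary 2.** *In the Rasch model, let $I\subset(0,1/3)$ be an open interval containing some $\varepsilon$ with $2r^*(\varepsilon)\le M$. No single sequence of tests attains $(\varepsilon',r')$ for all $\varepsilon'\in I$ and all $r'>r^*(\varepsilon')$.*

*Proof.* Take $r=r^*(\varepsilon)$ in Eq. (8), and increase $f$ by a small $h>0$. The two costs become

$$e_1=\varepsilon+\frac{hu}{1+u^2},\qquad e_0=\varepsilon-hu.$$

Since $r^*$ has positive derivative and $u/(1+u^2)<u$, we have $r^*(e_0)+r^*(e_1)<2r$ for small $h$. Choose $\varepsilon_i\in I$ slightly above $e_i$, and $r_i$ slightly above $r^*(\varepsilon_i)$, so that $r_0+r_1<2r$. Lemma 6 now applies. □

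### 6.3 Effect of the Number of Estimates

An average of several estimates is one estimate, so it is subject to Theorem 2. Reporting the estimates separately changes the problem.

Say that **$m$ estimates withstand $\varepsilon$** if there is a finite $r$ with the following property. For every $M$, some sequence of tests reports $m$ numbers, one of which is within $r$ of $\theta_0$ with probability tending to one. The convergence must be uniform over $\theta_0$ and over adversaries with $N\le\varepsilon n$.

**Theorem 4 (Several Estimates).**

*(a) In the Rasch model, $m$ estimates withstand every $\varepsilon<m/(2m+2)$.*

*(b) They withstand no $\varepsilon>m/(2m+1)$, even if every nondecreasing response function is available as a question.*

*Proof.* (a) Choose $r$ with $m\phi(r)/(2m+2)>\varepsilon$. Run the tracker with $\delta=1/n$ and $b_t=c_t$. By Lemma 1, with probability tending to one, $\theta_0$ lies in

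$$S_m=\{z\in[-M,M]:D(z)<nm\,\phi(r)/(2m+2)\}.$$

Among any $m+1$ points with mutual distances at least $2r$, at least $m$ are at distance $r$ or more from $c_t$. Their discrepancies therefore sum to at least $nm\,\phi(r)/2$, so they cannot all lie in $S_m$. A greedy cover from the left thus covers $S_m$ by $m$ closed intervals of length $2r$. Report their midpoints.

(b) Given $r$, put $K=2^{m+1}(m+2)-1$. Choose $M$ so large that $[-M,M]$ contains a grid of $K$ points with spacing greater than $2r$.

Let $h=\lfloor n/(2m+1)\rfloor$. The imitation has $m$ phases of length $2h$, followed by one of length $h$. We maintain a *reserve*, initially the whole grid. In phase $j$ we imitate the median point $z_j$ of the reserve.

Define a grid point's *gain* in a phase as the length of the phase minus twice its cost in that phase. The point $z_j$ gains the full length. For $z<z_j<z'$, monotonicity shows that the two costs sum to at most one per step. Their gains therefore have a nonnegative sum.

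Take the minimum gain over the grid points on each side of $z_j$, and let $g_j$ be the larger of these two minima. Then $g_j\ge0$, every grid point gains at least $-g_j$, and every point on one side gains at least $g_j$. Keep the half of the reserve on that side. After all phases, the reserve has $m+1$ points.

Put $g=\sum_jg_j$. There are two cases.

- If $g\ge h$, every point of the final reserve has total gain at least $h$.
- If $g<h$, each of $z_1,\dots,z_m$ has total gain at least $2h-g>h$. The point $z_{m+1}$ was in the reserve during all earlier phases, so its total gain is at least $h$.

At most $2m$ steps remain after the phases, and we imitate any level during them. On every run, therefore, some $m+1$ grid points have total cost at most $mh+2m$. A report of $m$ numbers misses one of them by more than $r$.

Some fixed grid point is consequently missed while having cost at most $mh+2m$, with $Q$-probability at least $1/K$. Lemma 5 gives a failure probability of at least $1/K-o(1)$. □

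Three estimates thus withstand any $\varepsilon<3/8$, whereas one cannot withstand $1/3$. For $\varepsilon<1/2$, at least $\varepsilon/(1-2\varepsilon)$ estimates are necessary, and any number above $2\varepsilon/(1-2\varepsilon)$ suffices.

## 7 CONCLUSION

We determined the asymptotic minimax error of Rasch adaptive testing under a budget of adversarial guesses and slips. A test that cross-checks conflicting estimates attains this error and remains efficient on clean responses. From a corruption fraction of one third onward, bounded error over arbitrarily wide ranges requires reporting more than one estimate.

The exact curve is proved for one-dimensional logistic questions with all difficulties available. The remainder in Theorem 1 is too large to give useful guarantees for short tests. Finite banks, multidimensional proficiency, and the exact threshold for $m\ge2$ estimates are not settled here.

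## A PROOFS OF LEMMAS 2 AND 3

Write $U=u^2$ and $\tau=\phi(2r)=2u/(1+U)=1/\beta$. Then

$$\sinh r=\frac{2u}{1-U},\qquad\cosh r=\frac{1+U}{1-U},\qquad\cosh(d/2)=\frac1{1-U}.\tag{9}$$

Both proofs use the following reduction. Let $I$ be a closed interval of length at most $2r$. If $R-L>2r$, then $L$ lies to the left of $I$ or $R$ lies to its right. We can move such endpoints toward $I$, without passing its boundary, until $R-L=2r$. This does not increase the value of any function that is nonincreasing to the left of $I$ and nondecreasing to its right.

### A.1 Remaining Mass

We may assume that $C$ is nonempty. Apply the reduction to the convex hull of $C$, and translate so that $L=-r$ and $R=r$. Projecting $C$ onto $[-r,r]$ increases neither its diameter nor any distance to $L$ or $R$. So assume $C\subset[-r,r]$.

The admissible pairs are

$$\lambda=\frac{\alpha+\beta-\Delta}2,\qquad\mu=\frac{\alpha+\beta+\Delta}2,\qquad|\Delta|\le u/2.$$

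For $|c|\le r$,

$$\lambda\,\phi(r+c)+\mu\,\phi(r-c)=\frac{(\alpha+\beta)\sinh r-\Delta\sinh c}{\cosh r+\cosh c}.$$

By Eq. (9), $(\alpha+\beta)\sinh r-\cosh r=\cosh(d/2)$. The required inequality is therefore

$$\cosh c+\Delta\sinh c\le\cosh(d/2).\tag{10}$$

If $\Delta=-\tanh z$, the left side equals $\cosh(c-z)/\cosh z$. In that case Eq. (10) holds whenever $|c-z|\le d/2$.

Let $z$ be the midpoint of the convex hull of $C$. If $|\tanh z|\le u/2$, take $\Delta=-\tanh z$.

Otherwise, by symmetry, assume $z>z_*$, where $\tanh z_*=u/2$. Take $\Delta=-u/2$. Then Eq. (10) holds at $c=z_*-d/2$. It also holds at $c=r$, since $\lambda\phi(2r)=\beta\tau=1$. Its left side is convex in $c$, so it holds on $[z_*-d/2,\,r]$, which contains $C$. □

### A.2 Removed Mass

Suppose first that $d<s\le2r$. Abbreviate $x=x_s$ and $\kappa=\kappa(s)$, and put

$$y=\phi(s-r),\qquad\rho=y/u\le1,\qquad V=uy=\rho U.$$

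Then

$$\kappa=\frac{(1+U)(1+\rho)}2,\qquad1+V-\kappa=\frac{(1-U)(1-\rho)}2\ge0,\qquad\phi(s)=\frac{u+y}{1+V}.\tag{11}$$

**Step 1: the range of $\rho$.** Put $v=\sqrt{2-U}$. Eq. (9) gives $\phi(d)=uv$, so

$$\phi(d-r)=\frac{u(v-1)}{1-Uv}=\frac u{v^2+v-1}.$$

Since $v\le(1+v^2)/2$, we have $v^2+v-1\le(5-3U)/2$. Hence $\rho\ge2/(5-3U)$, which implies

$$\rho\ge2/5,\qquad3V\le5\rho-2.\tag{12}$$

**Step 2: $x$ is minimized at $s$.** The function $x$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[s,\infty)$. For $z\in[0,s]$, put $\zeta=\phi(z-r)\in[-u,y]$. By Eq. (1),

$$x(z)-x(s)=(y-\zeta)\left[1-\frac{\kappa(1-U)}{(1+V)(1+u\zeta)}\right]\ge0,$$

because $\kappa\le1+V$ and $1+u\zeta\ge1-U$. Thus $x\ge x(s)=\kappa\phi(s)\ge\phi(d)/2$, which is the first assertion.

For the second assertion, the reduction with $I=[0,s]$ lets us assume $R=L+2r$. It suffices to check the two extreme admissible pairs. After multiplication by $2u$, we must show that

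$$F_+=x(L)+(1+U)x(R)-G\qquad\text{and}\qquad F_-=(1+U)x(L)+x(R)-G$$

are nonnegative, where $G=2u(1+\kappa)=2u+(1+U)(u+y)$.

We have $x(0)=u+y$ and $x(2r)=\kappa\tau+u-y=2u$. At $L=0$, therefore,

$$F_-=0,\qquad F_+=U(u-y)\ge0.\tag{13}$$

**Step 3: $0\le L\le s$.** Put $q=\phi(L)\le\phi(s)$. Then $1-uq\ge(1-U)/(1+V)$. Eqs. (1) and (11) give

$$x(L)-x(0)=q\left[\kappa-\frac{1-U}{1-uq}\right]\ge-\frac{q(1-U)(1-\rho)}2,$$

$$x(R)-x(2r)\ge\phi(L+r)-u=\frac{q(1-U)}{1+uq}.$$

By Eq. (13), both $F_+$ and $F_-$ are nonnegative provided that

$$(1+U)(1+uq)(1-\rho)\le2.$$

Since $q\le\tau$, we have $(1+U)(1+uq)\le1+3U$. If $\rho\ge\frac12$, then $(1+3U)(1-\rho)\le4\cdot\frac12=2$. If $\rho<\frac12$, Eq. (12) gives $1+3U\le6-2/\rho<2$. This proves the required bound.

**Step 4: $s-2r\le L\le0$.** Put $p=\phi(-L)$, so that

$$0\le p\le\phi(2r-s)=\frac{u-y}{1-V}.\tag{14}$$

Here $R\ge s$, and Eq. (1) gives

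$$x(L)-x(0)=p\left[\kappa+\frac{1-U}{1+up}\right],\qquad x(2r)-x(R)=p\left[\kappa\,\frac{1-\tau^2}{1-p\tau}+\frac{1-U}{1-up}\right].$$

Substituting the upper bound in Eq. (14) into the three fractions yields

$$\frac{1-U}{1+up}\ge\frac{(1-U)(1-V)}{1+U-2V}\ge1-V-2U(1-\rho),$$

$$\frac{1-\tau^2}{1-p\tau}\le\frac{(1-U)(1-V)}{(1+U)(1+V)},\qquad\frac{1-U}{1-up}\le1-V.$$

The first line uses $1+U-2V\ge1-V$. Hence $x(L)-x(0)\ge pg$ and $x(2r)-x(R)\le p\ell$, where

$$g=\kappa+1-V-2U(1-\rho),\qquad\ell=\kappa\,\frac{(1-U)(1-V)}{(1+U)(1+V)}+1-V.$$

For $F_-$, use $\ell\le\kappa(1-U)+1-V$ to obtain

$$F_-\ge p\,[(1+U)g-\ell]\ge p\,[2U\kappa-2U(1+U)(1-\rho)]=pU(1+U)(3\rho-1)\ge0.$$

For $F_+$, Eqs. (13) and (14) give

$$F_+\ge p\,[U(1-V)+g-(1+U)\ell]=pU\left[\frac{\kappa(1+2\rho-V)}{1+V}-2(1-\rho)\right].$$

We have $(1+U)(1+2\rho-V)\ge1+2\rho$, because $1+2\rho-V\ge\rho$. It therefore suffices to prove

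$$(1+\rho)(1+2\rho)\ge4(1-\rho)(1+V).$$

By Eq. (12), $1+V\le(1+5\rho)/3$. Finally,

$$3(1+\rho)(1+2\rho)-4(1-\rho)(1+5\rho)=26\rho^2-7\rho-1.$$

This polynomial equals $9/25$ at $\rho=2/5$ and increases thereafter. Thus $F_+\ge0$.

**Step 5: the other positions.** If $L>s$, monotonicity reduces the claim to $L=s$. If $L<s-2r$, then $x(L)\ge x(s-2r)$ by monotonicity, and $x(R)\ge x(s)$ by Step 2. The claim then reduces to $L=s-2r$.

**Step 6: $s>2r$.** Now $\kappa=1+U$. For $z\le2r$, Step 2 applied at $s=2r$ gives $x_s(z)\ge x_{2r}(z)\ge2u$. For $z\ge2r$, we have $x_s(z)\ge\kappa\tau=2u$. Both assertions follow, since $2u\ge\tau\ge\phi(d)$ and $2u(\alpha+\beta)=2+U=1+\kappa$. □

## B PROOF OF THEOREM 3

### B.1 The Questions Concentrate at the True Proficiency

With no flips, Lemma 1 gives $D(\theta_0)=o_P(n)$. The grouping in Lemma 4 and the first assertion of Lemma 3 give

$$2D(\theta_0)\ge\frac{\phi(d)}2\sum_t(1-a_t).$$

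Here $d$ stays bounded away from zero, because $r_n\to r>0$. Counting only the direct questions gives, for every $z$,

$$2D(z)\ge\sum_ta_t\,\phi(|z-c_t|).\tag{15}$$

Consequently,

$$H_n:=\sum_t\bigl[a_t\,\phi(|\theta_0-c_t|)+1-a_t\bigr]=o_P(n).$$

The $t$-th summand bounds the conditional mean of $\phi(|\theta_0-b_t|)$. By Azuma–Hoeffding, $\sum_t\phi(|\theta_0-b_t|)=o_P(n)$. The total Fisher information is therefore

$$I_n=\sum_t\frac{1-\phi(\theta_0-b_t)^2}4=\frac n4+o_P(n).$$

### B.2 The MLE Is Efficient

Let $\mathcal U_n(z)=\sum_t(Y_t-p_{b_t}(z))$ be the score. At $\theta_0$ it is a sum of bounded martingale differences whose conditional variances sum to $I_n$. The martingale central limit theorem gives $\mathcal U_n(\theta_0)/\sqrt n\to\mathcal N(0,\frac14)$ in distribution.

Since $|p_b''|\le1$, for each fixed $h$ we have

$$\frac{\mathcal U_n(\theta_0+h/\sqrt n)}{\sqrt n}=\frac{\mathcal U_n(\theta_0)}{\sqrt n}-\frac h4+o_P(1).$$

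The score is strictly decreasing. It follows that its root $\tilde\theta_n$ exists with probability tending to one, and that $\sqrt n(\tilde\theta_n-\theta_0)\to\mathcal N(0,4)$ in distribution.

### B.3 The Final Projection Is Inactive

The function $\phi$ is increasing and subadditive on $[0,\infty)$. Eq. (15) therefore implies, simultaneously for all $z$,

$$2D(z)\ge n\,\phi(|z-\theta_0|)-H_n.$$

By Eq. (2), $2\psi(r)<\phi(r)$. Choose $r'<r$ with $2\psi(r)<\phi(r')$. With probability tending to one, $S\subset[\theta_0-r',\theta_0+r']$.

On this event, $A$ contains every point within $r_n-r'$ of $\theta_0$. This radius has a positive limit and the MLE is consistent, so $\Pr(\hat\theta=\tilde\theta_n)\to1$. The theorem follows. □
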